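# Totally asynchronous convergence of the projected Weiszfeld algorithm for the box-constrained Weber problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection onto a box acts on each coordinate separately, so the coordinates of the projected Weiszfeld iteration can be computed by different processors. We ask whether these processors have to wait for one another.

For non-collinear vertices we prove that they do not. Suppose that every coordinate is updated infinitely often, that old values are eventually discarded, and that a zero distance is replaced by a fixed positive number. Then the iterates converge to the solution from every feasible start, with no bound on the delays and no reduction of the step. We also characterize the problems for which convergence persists when each distance is computed from different outdated values. At a strictly complementary solution that is not a vertex, we determine the worst convergence factor per asynchronous round. It is at most the square root of the synchronous factor, and the exponent 1/2 is optimal. Examples with several starting points show that convergence can fail for any over-relaxed step in high enough dimension, and for a polytope that is not a box.

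**Keywords:** Weber problem - box constraints - asynchronous iteration

## 1 Introduction.

Consider distinct points $a_1,\dots,a_m\in\mathbb R^n$ (the vertices), positive weights $w_1,\dots,w_m$, and a box $[l,u]$ with $-\infty\le l_i<u_i\le\infty$. The box-constrained Weber problem is

$$\operatorname{argmin}\ f(x)=\sum_{j=1}^m w_j\|x-a_j\|\qquad\text{s.t.}\quad x\in[l,u], \tag{1}$$

where the norm is Euclidean. Throughout the paper the vertices are not collinear. Then $f$ is strictly convex and coercive, and (1) has exactly one solution $x^*$.

The classical method for the unconstrained problem is the iteration of the Weiszfeld map $T$ (see [1]). Kuhn proved in [2] that it converges if no iterate is a vertex, and Katz obtained its local rates in [3]. Ostresh showed in [4] that longer steps can be taken, and Vardi and Zhang modified the step at the vertices in [5]. A survey is given in [6]. For problem (1), Pilotta and Torres introduced in [7] the iteration

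$$x^{(k+1)}=P\circ T(x^{(k)}), \tag{2}$$

where $P$ is the projection onto the box. Away from the vertices, they proved descent and identified the fixed points with the KKT points. Torres [8] and Nguyen [9] treated closed convex sets, and [9] proves convergence of the sequences that avoid the vertices. In these works all coordinates are computed at once from the current point.

For a box, a processor in charge of the $i$-th coordinate can evaluate and project that coordinate by itself. Does (2) still converge if each processor works at its own pace, with whatever old values of the coordinates it has received? The descent argument is then lost, since a processor may use a vector that was never an iterate.

This is the totally asynchronous model (see [10, 11, 12]). Chazan and Miranker showed in [10] that an affine iteration with matrix $A$ converges for all schedules exactly when the matrix of absolute values $|A|$ has spectral radius less than one. Nonlinear results usually rest on monotonicity, on contraction in a weighted maximum norm, or on nested boxes shrinking to the solution [11]. When $[l,u]$ contains a non-optimal vertex, (2) can stay near it for an arbitrarily long time. Thus it is not a contraction in any norm, and its convergence is not uniform in the starting point. Results for nonexpansive maps use steps that depend on the delays [13], or random coordinates and vectors that are actual past iterates [14]. Geometric medians have been computed asynchronously in [15], by a relaxed primal-dual method that distributes the vertices instead of the coordinates. To our knowledge, total asynchrony has not been studied for the Weiszfeld map, even without constraints.

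We prove that the answer is affirmative for every box and every feasible start, once zero distances are replaced by a fixed positive number (Theorem 4.1). If each of the $m$ distances may be computed from a different outdated vector, convergence is guaranteed exactly outside an explicit family of problems (Theorem 4.2). We also obtain convergence factors, which are sharp at a strictly complementary solution that is not a vertex (Theorem 4.4). The main tool is an inequality for the multipliers $\alpha_i,\beta_i$ of [7], which holds even when each multiplier is evaluated at a different point of a box.

Section 2 describes the asynchronous algorithm. Section 3 contains the inequality and the analysis near the vertices, and Section 4 the main theorems. Section 5 gives examples that show the limits of these theorems, and Section 6 our conclusions.

## 2 Some definitions.

We write $a_{ji}$ for the $i$-th coordinate of $a_j$ and $P_i$ for the projection of $\mathbb R$ onto $[l_i,u_i]$. Absolute values and inequalities of vectors and matrices are taken entry by entry, and $\rho$ denotes the spectral radius.

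Fix any $\eta>0$. For $r\in(0,\infty)^m$ and $y\in\mathbb R^n$ put

$$W_i(r)=\frac{\sum_j w_ja_{ji}/r_j}{\sum_j w_j/r_j},\qquad D_j(y)=\begin{cases}\|y-a_j\|,&y\ne a_j,\\ \eta,&y=a_j,\end{cases}$$

and $T(y)=W(D_1(y),\dots,D_m(y))$. Away from the vertices this is the Weiszfeld map, and

$$T(y)=y-\frac{\nabla f(y)}{\Lambda(y)},\qquad \Lambda(y)=\sum_j\frac{w_j}{\|y-a_j\|}. \tag{3}$$

Hence a point that is not a vertex solves (1) if and only if it is fixed by $P\circ T$ (see also [7, Theorem 4.5]).

**Definition 2.1** *Let $x^{(0)},\dots,x^{(k_0)}\in[l,u]$ be starting points, and let $\tau(k)$, $k>k_0$, be integers with $0\le\tau(k)<k$ and $\tau(k)\to\infty$. A **reading** at step $k$ is a vector $y$ such that each $y_p$ is taken from an iterate $x^{(s)}$ with $\tau(k)\le s<k$, that is, $y_p=x^{(s)}_p$. The index $s$ may depend on $p$.*

*At each step $k>k_0$, every coordinate is either kept or updated, and each coordinate is updated infinitely often.*

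*(a) The sequence is **asynchronous** if every update has the form*

$$x_i^{(k)}=P_i(T_i(y))$$

*for some reading $y$ at step $k$.*

*(b) The sequence is **split** if every update has the form*

$$x_i^{(k)}=P_i(W_i(r)),\qquad r_j=D_j(y^j), \tag{4}$$

*for some readings $y^1,\dots,y^m$ at step $k$.*

*In both cases the readings may depend on $i$.*

Every asynchronous sequence is split. The synchronous iteration (2) and its Gauss-Seidel version are examples of (a). Usually $k_0=0$; several starting points represent processors that begin with different estimates. Case (b) covers implementations in which the $m$ distances are also refreshed at unrelated times.

**Remark 2.2** *A split sequence is bounded. If the update (4) gives $x_i^{(k)}\ge\theta>l_i$, then $\sum_jw_j(\theta-a_{ji})/r_j\le0$. If it gives $x_i^{(k)}\le\theta<u_i$, then $\sum_jw_j(a_{ji}-\theta)/r_j\le0$.*

**Proof.** The number $W_i(r)$ is a convex combination of $a_{1i},\dots,a_{mi}$, which gives boundedness. If $P_i(W_i(r))\ge\theta>l_i$, then $W_i(r)\ge\theta$, and this is the first inequality. The second is symmetric. ■

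These sums are, up to sign, the multipliers $\beta_i$ and $\alpha_i$ of [7, Definition 2.2], with $\theta$ in place of the bound. We will apply them to the box over which a sequence oscillates.

**Definition 2.3** *Let $B=[b,c]$ be a bounded box with center $o$ and $d=c-b\ne0$.*

*(a) A **side** of $B$ is a pair $\sigma=(i,\pm)$ with $d_i>0$. We set $d_\sigma=d_i$ and*

$$h_{(i,+)}(a)=c_i-a_i,\qquad h_{(i,-)}(a)=a_i-b_i,\qquad a\in\mathbb R^n.$$

*(b) A point $a$ is **aligned** with $B$ if $|a-o|=\lambda d$ for some $\lambda\ge1/2$. Its **near corner** is then $o+(a-o)/(2\lambda)$, and its **far corner** is $o-(a-o)/(2\lambda)$. A side $\sigma$ is **far** from $a$ if $h_\sigma(a)>0$, and **near** otherwise.*

An aligned point lies on the line through two opposite corners, but not strictly between them. Each $i$ with $d_i>0$ gives it one far side and one near side. For every $a\in\mathbb R^n$ we have

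$$\sum_\sigma d_\sigma h_\sigma(a)=\|d\|^2. \tag{5}$$

## 3 Properties.

We begin with the inequality that takes the place of descent.

**Proposition 3.1** *Let $a\notin B$, and choose any point $z^\sigma\in B$ for each side $\sigma$. Then*

$$\sum_\sigma d_\sigma\,\frac{h_\sigma(a)}{\|z^\sigma-a\|}\ge0. \tag{6}$$

*If equality holds, then $a$ is aligned with $B$, and $z^\sigma$ is its far corner for every far side and its near corner for every near side.*

**Proof.** Let $N_i$ and $F_i$ be the least and the greatest distance from $a_i$ to a point of $[b_i,c_i]$. Then $0<\|N\|\le\|z-a\|\le\|F\|$ for $z\in B$. Let $S_i$ be the sum of the two terms of (6) that belong to coordinate $i$, with $S_i=0$ if $d_i=0$. We claim that

$$S_i\ge(F_i-N_i)\left(\frac{F_i}{\|F\|}-\frac{N_i}{\|N\|}\right). \tag{7}$$

- If $d_i=0$, both sides vanish.
- If $d_i>0$ and $a_i\notin(b_i,c_i)$, then $d_i=F_i-N_i$, and the two values of $h_\sigma(a)$ are $F_i$ and $-N_i$. The bounds on $\|z-a\|$ give (7).
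- If $a_i\in(b_i,c_i)$, both values of $h_\sigma(a)$ are positive, $N_i=0$ and $F_i<d_i$. Then $S_i\ge d_i^2/\|F\|$, and (7) is strict.

Adding over $i$ we obtain

$$\sum_iS_i\ge(\|F\|+\|N\|)\left(1-\frac{\langle F,N\rangle}{\|F\|\,\|N\|}\right)\ge0.$$

Suppose that equality holds. The third case does not occur, so $F=N+d$ and $|a-o|=N+d/2$. Also $F$ is parallel to $N$, so $N$ is a positive multiple of $d$. Hence $a$ is aligned with $B$ and no $h_\sigma(a)$ vanishes. Equality in (7) now forces $\|z^\sigma-a\|=\|F\|$ for far sides and $\|z^\sigma-a\|=\|N\|$ for near sides. In $B$ these distances are attained only at the far corner and at the near corner, respectively. ■

For the next two results, consider a split sequence that does not converge, and let $B=[b,c]\subset[l,u]$ be given by

$$b_i=\liminf_k x_i^{(k)},\qquad c_i=\limsup_k x_i^{(k)}. \tag{8}$$

A vertex on the boundary of $B$ may produce distances that tend to zero, so we cannot simply pass to the limit in Remark 2.2. We deal with this by selecting updates that set a record. Call a side $\sigma$ *strict* if $h_\sigma(x^{(k)})>0$ for all large $k$.

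**Proposition 3.2** *For every large integer $t$ and every side $\sigma=(i,\pm)$, one can select a number $\varepsilon_\sigma(t)\ge0$ and an update of coordinate $i$, at a step $k(\sigma,t)\le t$, such that:*

*(a) $k(\sigma,t)\to\infty$ and $\varepsilon_\sigma(t)\to0$ as $t\to\infty$, and $\varepsilon_\sigma(t)>0$ exactly when $\sigma$ is strict.*

*(b) The distances $r_j^\sigma(t)$ used in this update satisfy*

$$\sum_jw_j\,q_j^\sigma(t)\le0,\qquad\text{where}\quad q_j^\sigma(t)=\frac{h_\sigma(a_j)-\varepsilon_\sigma(t)}{r_j^\sigma(t)}. \tag{9}$$

*(c) Every reading $y$ used in any of the updates selected for $t$ satisfies $h_\sigma(y)\ge\varepsilon_\sigma(t)$ for all strict sides $\sigma$.*

**Proof.** Choose $k_1>k_0$ such that $h_\sigma(x^{(k)})>0$ for all $k\ge k_1$ and all strict $\sigma$. For a strict side put

$$\varepsilon_\sigma(t)=\min_{k_1\le k\le t}h_\sigma(x^{(k)}),$$

and let $k(\sigma,t)$ be the first step at which this minimum is attained. By (8) these positive numbers tend to zero. Thus $k(\sigma,t)\to\infty$, and for large $t$ coordinate $i$ is updated at that step.

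If $\sigma$ is not strict, infinitely many updates of coordinate $i$ give $h_\sigma(x^{(k)})\le0$. Select the last one with $k\le t$ and put $\varepsilon_\sigma(t)=0$. This proves (a).

For $\sigma=(i,+)$ the value written is at least $c_i-\varepsilon_\sigma(t)$, which exceeds $b_i\ge l_i$ for large $t$. So (9) follows from Remark 2.2, and the case $(i,-)$ is symmetric. Finally, since $\tau(k)\to\infty$, for large $t$ the selected updates read only iterates with indices in $[k_1,t]$. This gives (c). ■

**Lemma 3.3** *If a split sequence does not converge, then every vertex is aligned with the box (8), and $\nabla f(o)=0$. Moreover, the sequence is not asynchronous.*

**Proof.** Put $Q_j(t)=\sum_\sigma d_\sigma q_j^\sigma(t)$. By (9),

$$\sum_jw_jQ_j(t)\le0. \tag{10}$$

Restrict $t$ to a subsequence along which, for all $j$ and $\sigma$, the reading that defines $r_j^\sigma(t)$ converges. Its limit $z_j^\sigma$ belongs to $B$. We show that $\liminf Q_j\ge0$ for each $j$, in three cases.

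*Case 1: $a_j\notin B$.* Then $Q_j$ tends to the left-hand side of (6) with $a=a_j$ and $z^\sigma=z_j^\sigma$.

*Case 2: $a_j\in B$, and $h_\sigma(a_j)>0$ for every strict side.* For large $t$ the numerators of all the $q_j^\sigma$ are nonnegative. The denominators are bounded above by a constant $C$, so (5) gives $\liminf Q_j\ge\|d\|^2/C>0$.

*Case 3: $a_j\in B$, and the set $Z=\{\sigma:h_\sigma(a_j)=0\}$ contains a strict side.* The set $Z$ has at most one side for each coordinate. Define $\zeta=\zeta(t)\in\mathbb R^n$ by $\zeta_i=\varepsilon_\sigma(t)$ if $\sigma=(i,\pm)\in Z$, and $\zeta_i=0$ if there is no such side. Then $\zeta\neq0$.

By Proposition 3.2(c), each reading $y$ of a selected update satisfies $|y-a_j|\ge\zeta$. Hence $y\ne a_j$, and every $r_j^\sigma$ is a true distance, not smaller than $\|\zeta\|$. Therefore

$$q_j^\sigma\ge-\frac{\zeta_i}{\|\zeta\|},\qquad\sigma=(i,\pm)\in Z. \tag{11}$$

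Together with (5), this yields

$$Q_j\ge\left(\|d\|-\frac{\langle d,\zeta\rangle}{\|\zeta\|}\right)+\sum_{\sigma\notin Z}d_\sigma\left(q_j^\sigma-\frac{h_\sigma(a_j)}{\|d\|}\right). \tag{12}$$

The first bracket is nonnegative. For $\sigma\notin Z$ we have $q_j^\sigma\to h_\sigma(a_j)/\|z_j^\sigma-a_j\|\in(0,\infty]$, and $\|z_j^\sigma-a_j\|\le\|d\|$. So the other brackets have nonnegative limits, and $\liminf Q_j\ge0$.

It now follows from (10) that $Q_j\to0$ for every $j$. Case 2 is therefore impossible, and in Case 1 equality holds in (6). In Case 3 all brackets in (12) tend to zero. Thus $\zeta/\|\zeta\|\to d/\|d\|$, and $\|z_j^\sigma-a_j\|=\|d\|$ for every $\sigma\notin Z$. There is at least one such side, so $a_j$ is a corner of $B$. The set $Z$ consists of its near sides, and $z_j^\sigma$ is the opposite corner for $\sigma\notin Z$.

We have shown that every $a_j$ is aligned with $B$, and that

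$$z_j^\sigma\text{ is the far corner of }a_j\text{ whenever }\sigma\text{ is far from }a_j. \tag{13}$$

For a far side, (13) gives $q_j^\sigma\to d_\sigma/\|d\|$. For a near side, $\liminf q_j^\sigma\ge-d_\sigma/\|d\|$, by Proposition 3.1 in Case 1 and by (11) in Case 3. In all cases,

$$\liminf q_j^{(i,\pm)}\ge\pm\frac{o_i-a_{ji}}{\|o-a_j\|}.$$

Then (9) gives $\pm\partial_if(o)\le0$ whenever $d_i>0$. If $d_i=0$, then $a_{ji}=o_i$ for all $j$. Hence $\nabla f(o)=0$.

Suppose finally that the sequence is asynchronous, so that $z_j^\sigma$ does not depend on $j$. Fix $i$ with $d_i>0$, and let $z^+,z^-$ be the points attached to its two sides. By (13), the far corner of every vertex is $z^+$ or $z^-$.

If some vertex is outside $B$, Proposition 3.1 shows that $z^+$ and $z^-$ are opposite corners, and then all vertices lie on the line through them. Otherwise each vertex is the corner opposite to $z^+$ or to $z^-$, so $m\le2$. In both cases the vertices are collinear, a contradiction. ■

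It remains to identify the limit of a convergent sequence. The delicate case is that of a vertex in $[l,u]$, which we number as $a_1$. Let $\pi_i$ be the projection of $\mathbb R$ onto $[0,\infty)$ if $a_{1i}=l_i$, onto $(-\infty,0]$ if $a_{1i}=u_i$, and the identity otherwise. Put

$$G=\sum_{j\ge2}w_j\frac{a_j-a_1}{\|a_j-a_1\|},\qquad g_i=\frac{\pi_i(G_i)}{w_1}. \tag{14}$$

The derivative of $f$ at $a_1$ in a feasible direction $v$ is $w_1\|v\|-\langle G,v\rangle\ge w_1(\|v\|-\langle g,v\rangle)$. Therefore $\|g\|\le1$ implies $a_1=x^*$.

**Lemma 3.4** *Let a split sequence converge to $a_1$. If $g_i\ne0$, then $x_i^{(k)}\ne a_{1i}$ for all large $k$. If $g\ne0$, or if the sequence is asynchronous, then the updates (4) of all coordinates satisfy*

$$x_i^{(k)}-a_{1i}=(g_i+o(1))\,\|y^1-a_1\|,\qquad k\to\infty. \tag{15}$$

**Proof.** Let $\gamma=(\sum_jw_j/r_j)^{-1}>0$. All readings tend to $a_1$, so

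$$W_i(r)-a_{1i}=\gamma\sum_{j\ge2}w_j\frac{a_{ji}-a_{1i}}{r_j}=\gamma\,(G_i+o(1)).$$

Since $x_i^{(k)}\to a_{1i}$, a late update is never projected onto a bound different from $a_{1i}$. Thus

$$x_i^{(k)}-a_{1i}=\pi_i(W_i(r)-a_{1i})=\gamma w_1(g_i+o(1)). \tag{16}$$

This proves the first assertion. If $y^1\ne a_1$, then $\gamma w_1=(1+o(1))\|y^1-a_1\|$, and (15) follows. When $g\ne0$, the first assertion shows that all late readings differ from $a_1$. There remains the case of an asynchronous update with reading $a_1$ and $g=0$. In that case the error term in (16) is exactly zero, and both sides of (15) vanish. ■

The next proof adapts Kuhn's observation in [2] that a non-optimal vertex repels the iteration.

**Proposition 3.5** *If a split sequence converges, its limit is $x^*$.*

**Proof.** If the limit is not a vertex, passing to the limit in (4) shows that it is fixed by $P\circ T$, so it is $x^*$.

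Suppose that the limit is $a_1$. It suffices to prove $\|g\|\le1$, and we may assume $g\ne0$. For a large fixed $k_1$ put

$$\zeta_i(t)=\min_{k_1\le k\le t}|x_i^{(k)}-a_{1i}|\quad\text{if }g_i\ne0,$$

and $\zeta_i(t)=0$ otherwise. By Lemma 3.4 these minima are positive, and they tend to zero. So for large $t$ each is first attained by an update, whose step tends to infinity with $t$. That update reads only iterates with indices in $[k_1,t]$, so $\|y^1-a_1\|\ge\|\zeta(t)\|$. By (15),

$$\zeta_i(t)\ge(|g_i|-o(1))\,\|\zeta(t)\|\quad\text{whenever }g_i\ne0.$$

Squaring, adding and dividing by $\|\zeta(t)\|^2$ gives $\|g\|\le1$. ■

## 4 Main results.

We can now answer the question of the introduction.

**Theorem 4.1** *If the vertices are not collinear, then for every box $[l,u]$ and every $\eta>0$, every asynchronous sequence converges to the solution of (1).*

**Proof.** The sequence converges by Lemma 3.3, and its limit is $x^*$ by Proposition 3.5. ■

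The iterates and the readings may hit vertices, and $x^*$ may be a vertex. If no reading is a vertex, $\eta$ plays no role and the theorem concerns the unmodified map of [7].

For split sequences there is exactly one obstruction. Call problem (1) *exceptional* if there is a nonzero vector $d\ge0$ such that every $|a_j-x^*|$ is a positive multiple of $d$, and $l_i<x_i^*<u_i$ whenever $d_i>0$. An example is given by the four vertices $(\pm1,\pm1)$ with equal weights and any box with the origin in its interior.

**Theorem 4.2** *For non-collinear vertices, the following are equivalent:*

*(a) Every split sequence converges to $x^*$.*

*(b) Problem (1) is not exceptional.*

*An exceptional problem admits a split sequence of period two, with two starting points, that reads only its last two iterates.*

**Proof.** If (a) fails, then by Proposition 3.5 some split sequence does not converge. By Lemma 3.3 the center of its box $B\subset[l,u]$ is $x^*$, and all vertices are aligned with $B$. So the problem is exceptional.

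Conversely, let the problem be exceptional with $\|d\|=1$. Write $a_j=x^*+R_jv_j$, where $R_j>0$ and $|v_j|=d$. Choose $0<\delta<\min_jR_j$ with $x^*\pm\delta d\in[l,u]$. We show that $x^{(k)}=x^*+(-1)^k\delta d$ is a split sequence with $k_0=1$.

If $d_i=0$, every update of coordinate $i$ writes $x_i^*$. Let $d_i>0$ and $\theta=x_i^*+(-1)^k\delta d_i$. Both points $x^*\pm\delta v_j$ are readings of the last two iterates. Take as $y^j$ the one whose $i$-th coordinate is $\theta$. Then $a_j-y^j$ is a positive multiple of $v_j$, and

$$\sum_jw_j\frac{a_{ji}-\theta}{\|a_j-y^j\|}=\sum_jw_jv_{ji}=-\partial_if(x^*)=0,$$

because $l_i<x_i^*<u_i$. Hence $W_i(r)=\theta$, as required. ■

Since the delays are arbitrary, speed has to be measured in rounds of information rather than in steps.

**Definition 4.3** *In an asynchronous sequence, the entries of the starting points have **depth** $0$, and an entry that is kept retains its depth. The depth of an updated entry is one plus the least depth of the entries of its reading. Let $\nu(k)$ be the least depth of an entry of $x^{(k)}$. The **factor** of the sequence is*

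$$R=\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/\nu(k)}.$$

For (2) we have $\nu(k)=k$. In general $\nu(k)\to\infty$. Indeed, if all late entries have depth at least $s$, then all sufficiently late updates have depth at least $s+1$, and every coordinate receives such an update.

If $x^*$ is not a vertex, put $v_j=(a_j-x^*)/\|a_j-x^*\|$ and

$$M_0=\frac1{\Lambda(x^*)}\sum_j\frac{w_j}{\|a_j-x^*\|}\,v_jv_j^{\mathsf T},\qquad J=\{i:\partial_if(x^*)=0\}.$$

Let $M$ be the principal submatrix of $M_0$ with indices in $J$. If $J$ is empty, we take $\rho(M)=\rho(|M|)=0$.

**Theorem 4.4** *Let the vertices be non-collinear.*

*(a) If $x^*$ is not a vertex, every asynchronous sequence satisfies*

$$R\le\rho(|M|)\le\sqrt{\rho(M)}<1.$$

*(b) Suppose in addition that strict complementarity holds, that is, $l_i<x_i^*<u_i$ for all $i\in J$. Then the supremum of $R$ over synchronous sequences is $\rho(M)$. Its supremum over asynchronous sequences is $\rho(|M|)$, and two starting points suffice for this.*

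*(c) If $x^*=a_1$ and $g$ is given by (14), every asynchronous sequence satisfies $R\le\|g\|$. Equality holds for synchronous sequences.*

**Proof.** Let $E_i(s)$ be the supremum of $|x_i^{(k)}-x_i^*|$ over the entries $x_i^{(k)}$ of depth at least $s$. Such entries have $k\ge s$, so $E(s)\to0$ by Theorem 4.1. Since $\|x^{(k)}-x^*\|\le\|E(\nu(k))\|$, we have

$$R\le\limsup_s\|E(s)\|^{1/s}.$$

An entry of depth at least $s+1$ comes from a reading $y$ with $|y-x^*|\le E(s)$.

(a) If $i\notin J$, then $T_i(x^*)\ne x_i^*=P_i(T_i(x^*))$ by (3). So $P_i\circ T_i$ is constant near $x^*$, and $E_i(s)=0$ for large $s$.

The Hessian of $f$ at $x^*$ is $\Lambda(x^*)(I-M_0)$. Thus (3) gives $\partial_pT_i(x^*)=M_{ip}$ for $i,p\in J$. As $P_i$ is nonexpansive, for each $\varepsilon>0$ and all large $s$ we get

$$E_J(s+1)\le(|M|+\varepsilon\mathbf 1\mathbf 1^{\mathsf T})\,E_J(s),$$

where $\mathbf 1$ is the vector of ones. Iterating and letting $\varepsilon\to0$ gives $R\le\rho(|M|)$.

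The matrix $M_0$ is positive semidefinite with trace one. Hence the eigenvalues $\mu_i$ of $M$ are nonnegative and have sum at most one. The matrices $M$ and $|M|$ have the same Frobenius norm, so

$$\rho(|M|)^2\le\sum_{i,p}M_{ip}^2=\sum_i\mu_i^2\le\rho(M).$$

Finally, a unit vector $v$ with $v^{\mathsf T}M_0v=1$ would be parallel to every $v_j$, which is impossible. So $\rho(M)\le\rho(M_0)<1$.

(b) We may assume $J\neq\emptyset$. We use the linear convergence theorem [16, 10.1.4]: if a map is differentiable at a fixed point $\xi^*$, with derivative of spectral radius $\rho<1$, then the supremum of $\limsup_s\|\xi_s-\xi^*\|^{1/s}$ over its orbits converging to $\xi^*$ equals $\rho$.

Let $X=\{x:x_i=x_i^*\text{ for }i\notin J\}$. Near $x^*$, the map $P\circ T$ takes values in $X$, and its restriction to $X$ is smooth with derivative $M$ at $x^*$. This proves the synchronous statement.

For the asynchronous statement we choose the readings according to signs, as in [10]. Given $\xi^+,\xi^-\in X$ near $x^*$, define a new pair in $X$ as follows. For $i\in J$, the new $\xi_i^+$ is $T_i(y)$, where $y\in X$ has $y_p=\xi_p^+$ if $M_{ip}\ge0$ and $y_p=\xi_p^-$ if $M_{ip}<0$. The new $\xi_i^-$ is defined by exchanging the two points.

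This map of pairs is smooth. Its derivative at $(x^*,x^*)$ sends $(z,z)$ to $(Mz,Mz)$ and $(z,-z)$ to $(|M|z,-|M|z)$, so its spectral radius is $\rho(|M|)$. List the $s$-th pair of an orbit near $(x^*,x^*)$ as $x^{(2s)},x^{(2s+1)}$. This gives an asynchronous sequence with $\nu(2s)=\nu(2s+1)=s$. The cited theorem and (a) complete the proof of (b).

(c) By (15), $E_i(s+1)\le(|g_i|+o(1))\|E(s)\|$ for all $i$. Hence $\|E(s+1)\|\le(\|g\|+o(1))\|E(s)\|$, and $R\le\|g\|$. For a synchronous sequence with $g\ne0$, Lemma 3.4 shows that the quotient of consecutive errors tends to $\|g\|$. ■

Without constraints, the synchronous rates above go back to Katz [3]. Under the hypotheses of (b), two asynchronous rounds are asymptotically at least as effective as one synchronous iteration in the worst case, whatever the dimension. In the plane one round is enough, since a positive semidefinite matrix $M$ of order at most two is similar to $|M|$.

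The same method applies to smooth radial costs, such as $w_j\sqrt{\|x-a_j\|^2+\varepsilon}$ with $\varepsilon>0$, and then there are no exceptional problems.

**Remark 4.5** *Let $\psi_j:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with $r\psi_j(r)$ strictly increasing, and let $\phi_j'(r)=r\psi_j(r)$. Replace $w_j/r_j$ in (4) by $\psi_j(\|y^j-a_j\|)$. Then every split sequence converges to the minimizer of $\sum_j\phi_j(\|x-a_j\|)$ on $[l,u]$.*

**Proof.** Suppose that the box (8) is not a point. For each side $\sigma$, take updates of its coordinate along which $h_\sigma(x^{(k)})\to0$ and the readings converge. The argument of Remark 2.2 gives points $z_j^\sigma\in B$ with

$$\sum_jh_\sigma(a_j)\,\psi_j(\|z_j^\sigma-a_j\|)\le0.$$

The proof of (7) uses only that $1/r$ is positive and nonincreasing. With $\psi_j$ in its place it applies to every $a_j$, in $B$ or not, and gives

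$$\sum_\sigma d_\sigma h_\sigma(a_j)\,\psi_j(\|z_j^\sigma-a_j\|)\ge\big\langle F-N,\ \psi_j(\|F\|)F-\psi_j(\|N\|)N\big\rangle>0.$$

The last inequality holds because $F\ne N$ and $\psi_j(\|v\|)v$ is the gradient of the strictly convex function $\phi_j(\|v\|)$. Adding over $j$ gives a contradiction. So the sequence converges. By continuity its limit is fixed by a projected gradient step, and is therefore the minimizer. ■

## 5 Examples.

The following examples are exact. All weights equal one, and $e_1,\dots,e_n$ are the canonical vectors.

**Example 1: the square root is optimal.** Let $n\ge4$ be a power of two and let $H$ be the Sylvester-Hadamard matrix of order $n$. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $H^2=nI$. So $\Pi=(I+H/\sqrt n)/2$ is an orthogonal projection of rank $n/2$.

Take as vertices an orthonormal basis of its range together with the opposite vectors, and take the box $[-1,1]^n$. Then $x^*=0$, $M=2\Pi/n$ and $\rho(M)=2/n$. Every off-diagonal entry of $|M|$ equals $n^{-3/2}$, so

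$$\rho(|M|)\ge(n-1)n^{-3/2}=\Big(1-\frac1n\Big)\sqrt{\rho(M)/2}.$$

By Theorem 4.4(b), no bound $R\le C\rho(M)^\gamma$ with $\gamma>1/2$ holds with $C$ independent of the dimension.

**Example 2: the step cannot be lengthened.** Replace $T$ by the over-relaxed map $T^\omega(y)=y+\omega(T(y)-y)$ considered in [4]. Let $\omega>1$ and $n>\omega/(\omega-1)$. Take the vertices $\pm(\mathbf 1+\varepsilon e_p)$, $p=1,\dots,n$, with $\varepsilon>0$. The map $T$ is odd and commutes with permutations of the coordinates. Its derivative at $0$ tends to $\mathbf 1\mathbf 1^{\mathsf T}/n$ as $\varepsilon\to0$.

Put $\varphi(s)=T_1^\omega(-s,s,\dots,s)$. Then $\varphi(0)=0$ and

$$\lim_{\varepsilon\to0}\varphi'(0)=\omega-1+\omega\,\frac{n-2}{n}>1.$$

Fix $\varepsilon$, and then $\delta>0$, so that $\varphi(\delta)>\delta$. Take the box $[-\delta,\delta]^n$ and the starting points $\delta\mathbf 1$ and $-\delta\mathbf 1$. By symmetry, either value $\pm\delta$ can be written in any coordinate from a reading of these two points. So $x^{(k)}=(-1)^k\delta\mathbf 1$ is an asynchronous sequence for $P\circ T^\omega$.

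**Example 3: the box cannot be replaced by an arbitrary polytope.** In $\mathbb R^4$ consider the orthogonal vectors

$$\kappa_1=(0,1,1,1),\quad \kappa_2=(-1,0,1,-1),\quad \kappa_3=(-1,-1,0,1),\quad \kappa_4=(-1,1,-1,0).$$

Put $p_s=e_s+\kappa_s/2$ and $y_s=e_s+\kappa_s$. Let $\Omega$ be the convex hull of the eight points $\pm p_s$, and $P_\Omega$ the projection onto it.

We have $\langle\kappa_s,p_s\rangle=3/2$ and $|\langle\kappa_s,p_r\rangle|=1$ for $r\ne s$. Thus $\langle y_s-p_s,q-p_s\rangle<0$ for each of the other seven points $q$, and $P_\Omega$ equals $p_s$ near $y_s$. Take the vertices $\pm(1+\varepsilon)y_s$. As $\varepsilon\to0^+$ we have $T(y_s)\to y_s$, so $P_\Omega\circ T(\pm y_s)=\pm p_s$ for small $\varepsilon>0$.

Every coordinate of $\pm y_s$ is $1$ or $-1$, and the $i$-th coordinates of $p_i$ and $-p_i$ take these two values. So each $\pm y_s$ is a reading of the eight points. With these as starting points, the periodic sequence $p_1,\dots,p_4,-p_1,\dots,-p_4,p_1,\dots$ is asynchronous for $P_\Omega\circ T$ and reads only its last eight iterates.

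## 6 Conclusions.

For non-collinear vertices and box constraints, the projected Weiszfeld algorithm needs no synchronization. With zero distances replaced by a fixed positive number, it converges under every totally asynchronous schedule. The proof uses no descent: inequality (6) prevents the iterates from returning forever to all sides of a box that is not a point.

At a strictly complementary solution that is not a vertex, asynchrony at most doubles the worst-case asymptotic number of rounds. At a vertex solution it does not increase the convergence factor. The lower bounds and counterexamples use several starting points, while the convergence theorems hold for any finite number of them.
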